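# A SHORT PROOF OF THE GENERALIZED BAUM INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Baum and Eagon [1] found a transformation of probability vectors that never decreases a homogeneous polynomial with non-negative coefficients. It was adapted to rational functions in [2] by adding large constants. Kanevsky [3] stated the corresponding inequality for any function analytic at an inner point of its domain, and later treated differentiable functions by reduction to linear forms [4,5].

We prove the theorem of [3] from the definition of the derivative, by comparing signs one coordinate at a time. No growth formula or auxiliary inequality is needed. The proof assumes only differentiability at the inner point, and it lets the constants vary independently once all of them are large. It also covers the two variants of the transformation given in [3].

## 1. Introduction

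The setting is that of [3].

**Problem:** Consider the product of simplices

$$(1)\qquad \Delta:\quad x_{ij}\ge 0,\quad \sum_{j=1}^{t_i}x_{ij}=1,\quad i=1,\dots,r,$$

a subset $D\subset\Delta$, and a real function $f$ on $D$. Given $x\in D$, use the first derivatives of $f$ at $x$ to produce a point $T(x)\in D$ with $f(T(x))\ge f(x)$.

The argument in [3] truncates a power series, makes its coefficients non-negative, applies [1] and passes to a limit. The simplest earlier approach known to us is Kanevsky's linearization [4,5]. It computes the growth of a linear form, which for probability vectors is governed by a variance, and transfers this growth to $f$. The same variance appears in the analysis of a related method in [6]. We compare that approach with ours in Comment 1.

The idea we use comes from evolutionary game theory. A continuous-time dynamic is *sign-preserving* if the strategies with above-average payoff grow and those with below-average payoff shrink [7]. Such a motion is positively correlated with the payoffs, so it increases a potential [8]. We observe that at a fixed point $x$ these signs alone also control the error of a discrete step. In the language of optimization, they imply the classical angle condition [9, Ch. 3]. No result from these works is assumed below.

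## 2. Main Results

We call $x\in D$ an *inner point* if all points of $\Delta$ sufficiently close to $x$ belong to $D$ (see Comment 3). Some coordinates of $x$ may be zero. Write $g_{ij}=\partial f(x)/\partial x_{ij}$. Differentiability at $x$ has its usual meaning:

$$(2)\qquad f(x+h)-f(x)=\sum_{i,j}g_{ij}h_{ij}+o\Big(\sum_{i,j}|h_{ij}|\Big)\qquad (h\to0,\ x+h\in D).$$

Every function analytic at $x$ satisfies (2).

**Projection:** Put $\xi_i=\sum_j x_{ij}g_{ij}$. For constants $C=\{C_1,\dots,C_r\}$ with $C_i+\xi_i\ne0$, the transformation of [3] is

$$(3)\qquad T^C(x)_{ij}=x_{ij}\,\frac{C_i+g_{ij}}{C_i+\xi_i}.$$

By the choice of $\xi_i$, each row of $T^C(x)$ (the coordinates with a given $i$) sums to 1.

**Theorem 1:** Let $x$ be an inner point of $D$, and let $f$ be analytic, or merely differentiable, at $x$. There is $C_0\ge0$ such that, whenever all $C_i\ge C_0$,

$$T^C(x)\in D\qquad\text{and}\qquad f(T^C(x))\ge f(x).$$

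The inequality is strict unless $T^C(x)=x$.

**Proof:** Put $h=T^C(x)-x$.

*Step 1 (Signs):* As $\min_i C_i\to\infty$, the denominators in (3) become positive and the fractions tend to 1. Hence $h\to0$, and $x+h$ eventually lies in $\Delta$ and therefore in $D$. Moreover,

$$h_{ij}=\frac{x_{ij}}{C_i+\xi_i}\,(g_{ij}-\xi_i)$$

is then a non-negative multiple of $g_{ij}-\xi_i$.

*Step 2 (Growth):* Fix $\delta>0$ smaller than all the non-zero numbers $|g_{ij}-\xi_i|$; these do not depend on $C$. Once $h$ is small enough,

$$(4)\qquad
\begin{aligned}
f(x+h)-f(x)&\ \ge\ \sum_{i,j}\big(g_{ij}h_{ij}-\delta|h_{ij}|\big)&&\text{by (2)}\\
&\ =\ \sum_{i,j}\big((g_{ij}-\xi_i)h_{ij}-\delta|h_{ij}|\big)&&\text{since }\textstyle\sum_j h_{ij}=0\\
&\ =\ \sum_{i,j}\big(|g_{ij}-\xi_i|-\delta\big)\,|h_{ij}|&&\text{by Step 1.}
\end{aligned}$$

If $h_{ij}\neq0$, then $g_{ij}\ne\xi_i$, so the corresponding term of the last sum is positive. All other terms vanish. ∎

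The step-size form of the theorem [3, Theorem 2] has the same proof.

**Theorem 2:** Under the hypotheses of Theorem 1, suppose that all $\xi_i\ne0$, so that $T^0(x)$ is defined. Put

$$(5)\qquad x(\alpha)_{ij}=x_{ij}+\alpha_i\,\mathrm{sign}(\xi_i)\,\big(T^0(x)_{ij}-x_{ij}\big).$$

There is $\varepsilon>0$ such that $x(\alpha)\in D$ and $f(x(\alpha))\ge f(x)$ whenever $0\le\alpha_i<\varepsilon$ for all $i$.

**Proof:** The displacement is $h_{ij}=\alpha_i x_{ij}(g_{ij}-\xi_i)/|\xi_i|$. Its rows sum to zero, and each coordinate of $x$ is multiplied by a factor that tends to 1 as $\alpha\to0$. So $x(\alpha)\in D$ for small $\alpha$. Since $h_{ij}$ is a non-negative multiple of $g_{ij}-\xi_i$, Step 2 applies unchanged. ∎

## 3. Comments

**1.** A proof of Theorem 1 by linearization has the following parts, in addition to checking that $T^C(x)\in D$. (We reconstruct the method of [4,5] from memory, in our notation and with independent constants.)

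- (a) Evaluate the gain of the linear form as $\sum_i V_i/(C_i+\xi_i)$, where $V_i=\sum_jx_{ij}g_{ij}^2-\xi_i^2$.
- (b) Prove that $V_i\ge0$.
- (c) Settle the case of equality, by showing that a row with $V_i=0$ does not move.
- (d) Discard those rows, estimate the remainder as $o\big(\sum_{i:V_i>0}1/C_i\big)$, and compare it with (a).

The cruder remainder $o(1/\min_iC_i)$ does not suffice in (d), because the smallest constant may belong to a row that gains nothing.

Our proof has no counterpart of (a)–(c), and it uses no rate of decay in $C$. In (4) each coordinate absorbs its own share of the remainder. Fixed rows, zero coordinates and constants of different orders of magnitude therefore need no separate treatment.

**2.** Avoiding polynomial approximation also removes a difficulty in [3]. There the $m$-th truncation is given non-negative coefficients by adding a term $K_m(1+\sum x_{ij})^m$. On $\Delta$ this shifts every $C_i$ by $mK_m(r+1)^{m-1}$, whereas the passage to the limit needs a threshold independent of $m$.

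**3.** In [3] an inner point is defined by asking that a ball around $x$ lie in $D$. The ball has to be taken in $\Delta$. A ball of the ambient space never lies in $\Delta$, and a ball relative to a lower-dimensional $D$ would make the statement false. For example, take $r=1$, $t_1=3$, $D=\{y\in\Delta:y_1=y_2\}$, $f(y)=y_1$ and $x=(\frac13,\frac13,\frac13)$. Then $T^C(x)\notin D$ for every $C\ge0$.

**4.** Comment 3 of [3] asserts, without proof, that first-order derivatives near $x$ are enough. Theorem 1 confirms this if it means differentiability. The mere existence of partial derivatives is not enough. Take $r=1$, $t_1=2$, $D=\Delta$, $x=(\frac12,\frac12)$ and

$$f\big(x+(u,v)\big)=u-v+\frac{4uv}{\sqrt{u^2+v^2}},\qquad f(x)=0.$$

Both partial derivatives exist everywhere, and $g=(1,-1)$. For every $C\ge1$ we get $h=\frac1{2C}(1,-1)$ and $f(T^C(x))=(1-\sqrt2)/C<0$.

## 4. Variations

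Following an idea of Merialdo, Section 4 of [3] treats the positive and negative terms $x_{ij}g_{ij}$ separately. In our proof this amounts to cutting the rows into smaller blocks.

**Modified projection:** Let $S_+(i)$ and $S_-(i)$ be the sets of $j$ for which $x_{ij}g_{ij}$ is positive and negative, respectively. For each of these sets that is non-empty, define the non-zero average

$$\mu_i^\pm=\sum_{j\in S_\pm(i)}x_{ij}g_{ij}\Big/\sum_{j\in S_\pm(i)}x_{ij}.$$

Formula (9) of [3] can then be written as

$$(6)\qquad T_\alpha(x)_{ij}=x_{ij}+\frac{\alpha_i^\pm x_{ij}}{|\mu_i^\pm|}\,(g_{ij}-\mu_i^\pm),\qquad j\in S_\pm(i).$$

Coordinates with $x_{ij}g_{ij}=0$ are left unchanged.

**Theorem 3:** Under the hypotheses of Theorem 1, there is $\varepsilon>0$ such that $T_\alpha(x)\in D$ and $f(T_\alpha(x))\ge f(x)$ whenever $0\le\alpha_i^+,\alpha_i^-<\varepsilon$ for all $i$.

**Proof:** The displacement $h=T_\alpha(x)-x$ sums to zero over each block $S_\pm(i)$ and vanishes outside the blocks. Each coordinate of $x$ is multiplied by a factor that tends to 1 as $\alpha\to0$, so $T_\alpha(x)\in D$ for small $\alpha$. Within a block, $h_{ij}$ is a non-negative multiple of $g_{ij}-\mu_i^\pm$. Now apply Step 2 with blocks in place of rows and $\mu_i^\pm$ in place of $\xi_i$. ∎

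## 5. Application to the I-Divergence

For the main example of [3], comparing signs also gives an explicit constant. Let $r=1$ and $D=\Delta$, and let $x\ne q$ be probability vectors with positive coordinates. Put $\lambda_j=\log(x_j/q_j)$ and $I=I(x\|q)=\sum_jx_j\lambda_j$. For $f=-I(\cdot\,\|q)$ and $K=C-1$, the point $y=T^C(x)$ is

$$(7)\qquad y_j=x_j\,\frac{K-\lambda_j}{K-I}.$$

We claim that $I(y\|q)<I(x\|q)$ whenever $K\ge1+\max_j\lambda_j$.

For such $K$ all $y_j$ are positive. The function $\varphi(t)=t+\log(K-t)$ is strictly increasing on the half-line $t\le K-1$, which contains every $\lambda_j$ and their average $I$. Hence

$$\log(y_j/q_j)-I=\varphi(\lambda_j)-\varphi(I)$$

has the sign of $\lambda_j-I$. By (7), so does $x_j-y_j$. The convex function $I(\cdot\,\|q)$ lies above its tangent plane at $y$, and $\sum_j(x_j-y_j)=0$. Therefore

$$I(x\|q)-I(y\|q)\ \ge\ \sum_j\big(\log(y_j/q_j)-I\big)(x_j-y_j).$$

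Every term on the right is non-negative. They all vanish only if every $\lambda_j$ equals $I$, which would force $x=q$. This proves the claim.

## 6. Summary

For large constants, the generalized Baum transformation moves a small amount of probability from coordinates with below-average derivative to coordinates with above-average derivative. The first-order gain is at least a fixed multiple of the mass moved. For a function differentiable at the point, the error is of smaller order than that mass. This proves the three growth theorems of [3] at every inner point of differentiability.
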